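# Cautious Monotonicity Can Make Learning from Cases Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

A case-based reasoner is cautiously monotonic if storing one of its own predictions as a past case never makes it withdraw another. Argumentation-based case-based reasoning (AA-CBR) violates this principle, but can be repaired. We ask whether every reasoner that learns can be replaced by a cautiously monotonic one that also learns, and we prove that it cannot. We give an explicit noise-free problem with two outcomes, on which a simple classifier trained on $n$ random cases errs with probability at most $2/(n+1)$. On the same problem, every deterministic, consistent and cautiously monotonic inference relation has worst-case error at least $1/4$, for every $n$. The relation may abstain, which counts as an error, and it need not satisfy cut or come from a preference order. The problem is a partial concept class of VC dimension at most 2, and the result extends to a total hypothesis class with infinitely many outcomes. We then determine how much randomness helps, for noise-free problems over countable domains. A seed with countably many values does not remove the obstacle. An infinite random seed does, at the cost of a logarithmic factor in the error, and this factor is unavoidable.

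## 1 Introduction

*Case-based reasoning (CBR)* decides a new case by consulting cases that have already been decided. In AA-CBR (Čyras, Satoh, and Toni 2016), past cases become arguments, and the outcome is read off the grounded extension (Dung 1995) of the resulting framework.

Paulino-Passos and Toni (2020) proposed to treat any classifier as an inference relation, and to test it against the postulates of non-monotonic reasoning (Kraus, Lehmann, and Magidor 1990; Makinson 1994). They concentrated on *cautious monotonicity*: a decision that only confirms what the casebase predicted should not overturn other predictions. They showed that AA-CBR fails this test and built a variant, cAA-CBR, that passes it. They later extended the variant to incoherent casebases (Paulino-Passos and Toni 2021). The effect of the repair on learnability was left open.

In this paper we address the general question behind that programme: *can whatever is learnable from cases be learnt by a cautiously monotonic reasoner?* There are reasons to expect so. The postulate is among the weakest in its field, and it holds for empirical risk minimisation with fixed tie-breaking. Nevertheless, the answer is negative. The following example shows where the difficulty starts.

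**Example 1.** Suppose that a legal code, for any three disputes brought in the same jurisdiction, settles the outcome of one of them. Two courts share a body of old case law. The first has recently decided disputes $u_1,u_2$, and the second $v_1,v_2$. According to the code, $u_1,u_2$ together settle each of $v_1,v_2$ exactly as the second court did, and vice versa. So each court finds the other's decisions unsurprising.

Now consider a pending dispute $t$, which $u_1,u_2$ settle for the defendant and $v_1,v_2$ settle for the plaintiff. If the courts exchange their decisions, they end up with the same casebase. Cautious monotonicity then requires them to keep both verdicts on $t$. Hence a consistent reasoner must forgo one of these inferences, although each is justified by the code.

One might hope to confine such sacrifices to rare cases. Our main contribution is to show that this is impossible.

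1. On an explicit noise-free problem learnable with error $2/(n+1)$, every deterministic, consistent and cautiously monotonic inference relation has worst-case error at least $1/4$ at every sample size (Theorem 11). This covers every formalism with these properties, whatever background knowledge it is given.
2. The repair of Paulino-Passos and Toni, where it applies, never increases the largest number of surprising cases in the casebases of a problem. On our problem, every classifier to which it applies must sometimes retain a quarter of the casebase (Theorem 15). We also show that cautiously monotonic classifiers can learn a problem that no preference order over hypotheses can (Theorem 16).
3. With an infinite random seed, every learnable noise-free problem over a countable domain has a cautiously monotonic learner. For two outcomes, VC dimension $d\ge2$ and $n\ge 8d$, the best worst-case error is $\Theta(d\ln(n/d)/n)$, against at most $d/(n+1)$ without the postulate (Corollary 21).

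Earlier impossibility results concern classifiers of a prescribed form. Proper learners can fail on multiclass problems (Daniely and Shalev-Shwartz 2014), and so can local regularisers (Hou 2026). Empirical risk minimisation can fail on partial concept classes (Alon et al. 2021). Our result assumes only a postulate on the input-output behaviour of the reasoner.

That postulate is related to locality in violator spaces (Gärtner et al. 2008) and to stable sample compression (Bousquet et al. 2020). For the latter, Hanneke and Shaeiri (2026) prove a lower bound quadratic in the VC dimension, which still permits learning.

Several of our tools have precedents. Two casebases that accept each other are akin to a clash in machine teaching (Kirkpatrick, Simon, and Zilles 2019). Ramsey theory has been used against private learners (Alon et al. 2019) and against total extensions of partial classes (Bourneuf, Kiladjian, and Thomassé 2026). Our positive result builds on the sampled boosting of da Cunha, Larsen, and Ritzert (2024).

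## 2 Background

### 2.1 Learning from cases

Let $X$ be a countable set of *characterisations* and $Y\supseteq\{0,1\}$ a countable set of *outcomes*. A *case* is a pair in $X\times Y$, and a *casebase* is a finite set of cases. A casebase is *coherent* if its cases have distinct characterisations. We write $D+a$ for $D\cup\{a\}$ and $D-a$ for $D\setminus\{a\}$.

An *inference relation* $\vdash$ is any relation between casebases and cases. A *classifier* $\mathbb C$ returns an outcome $\mathbb C(D,x)$ for every $D$ and $x$. We identify it with the relation given by $D\vdash(x,y)$ iff $\mathbb C(D,x)=y$. Following Paulino-Passos and Toni (2020), a case $a\in D$ is *surprising* in $D$ if $D-a\nvdash a$.

A *problem* $\mathcal P$ is a nonempty family of coherent casebases, called *admissible*, that is closed under subsets. For example, a class of total or partial functions from $X$ to $Y$ defines the problem whose admissible casebases are those agreeing with some member of the class. A distribution $\mu$ on cases is admissible if all finite subsets of its support are. The *error* of $\vdash$ is

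$$\mathrm{err}_n(\vdash,\mathcal P)=\sup_{\mu\text{ admissible}}\Pr\big[\{a_1,\dots,a_n\}\nvdash a_{n+1}\big],$$

where the $a_i$ are drawn independently from $\mu$. The relation *learns* $\mathcal P$ if its error tends to 0. This is the usual realisable PAC setting.

A *seeded* relation is a family $\vdash_\omega$ that depends measurably on a random seed $\omega$, drawn independently of the data. Its error probability is also taken over $\omega$.

We use the standard leave-one-out bound.

**Lemma 2.** *Suppose that $D\vdash a$ whenever $a\in D\in\mathcal P$. If every admissible casebase with at most $n+1$ cases has at most $s$ surprising cases, in expectation over the seed if there is one, then $\mathrm{err}_n(\vdash,\mathcal P)\le s/(n+1)$.*

*Proof.* By symmetry, the error probability is the expected fraction of indices $i\le n+1$ with $\{a_j:j\ne i\}\nvdash a_i$. Such an $a_i$ was drawn only once, and is surprising in $\{a_1,\dots,a_{n+1}\}$. ∎

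For $Y=\{0,1\}$, the *VC dimension* of $\mathcal P$ is the largest size of a subset of $X$ all of whose labellings are admissible. If it is at most $d$, the one-inclusion classifier has error at most $d/(n+1)$ (Haussler, Littlestone, and Warmuth 1994; Alon et al. 2021).

### 2.2 Non-monotonicity properties

An inference relation is

- *consistent* if $D\vdash(x,y)$ and $D\vdash(x,y')$ imply $y=y'$;
- *cautiously monotonic* if $D\vdash a$ and $D\vdash b$ imply $D+a\vdash b$;
- said to satisfy *cut* if $D\vdash a$ and $D+a\vdash b$ imply $D\vdash b$.

For a classifier, cautious monotonicity says that adding one of its predictions to $D$ leaves the function $\mathbb C(D,\cdot)$ unchanged. Our lower bounds need these properties only on admissible casebases.

**Definition 3.** A relation is *cautious on $\mathcal P$* if it is consistent for every $D\in\mathcal P$, and satisfies cautious monotonicity whenever $D+a\in\mathcal P$. A seeded relation is cautious on $\mathcal P$ if every $\vdash_\omega$ is.

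### 2.3 Structural Ramsey theory

Fix $r$ and a finite alphabet. A *structure* is a finite linearly ordered set in which every $r$-element subset carries a symbol of the alphabet. A *copy* of $A$ in $C$ is the image of an injection that preserves order and symbols.

**Theorem 4** (Nešetřil and Rödl 1977; Abramson and Harrington 1978). *For all structures $A,B$ and every integer $c\ge1$ there is a structure $C$ with the following property. However the copies of $A$ in $C$ are coloured with $c$ colours, there is a copy of $B$ in $C$ in which all copies of $A$ have the same colour.*

## 3 Setting the ground

We first formalise the legal code of Example 1. Outcomes are 0 and 1 unless stated otherwise.

**Definition 5.** A *rulebook* on a set $V$ assigns to every three-element set $e\subseteq V$ a case in $e\times\{0,1\}$, called the *ruling* of $e$. A coherent casebase *obeys* the rulebook if it contains the ruling of every triple of its characterisations. An *embedding* between rulebooks is an injection that preserves rulings.

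A triple has six possible rulings. So a rulebook on a finite ordered set is a structure in the sense of Theorem 4.

**Definition 6.** Let $X=\mathbb N$. For $u<v<w$, write the base-6 digit of $w$ in position $\binom v2+u$ as $2i+y$, with $i\in\{0,1,2\}$ and $y\in\{0,1\}$. The ruling of $\{u,v,w\}$ gives outcome $y$ to $u$, $v$ or $w$, according as $i$ is 0, 1 or 2. The problem $\mathcal P^*$ consists of the casebases that obey this rulebook.

**Lemma 7.**

1. *Every finite ordered rulebook has a copy in $\mathbb N$.*
2. *$\mathcal P^*$ has VC dimension at most 2, and some classifier has error at most $2/(n+1)$ on it.*

*Proof.*

1. Choose the images in increasing order. Different pairs $u<v$ use different digit positions. So each new image need only have finitely many prescribed digits, and it can be taken arbitrarily large.
2. A ruling excludes some labellings of its triple, which bounds the VC dimension. Define $\mathbb F(D,x)$ as follows. If $x$ occurs in $D$, return its outcome. Otherwise, if $x$ and two characterisations in $D$ form a triple with ruling $(x,y)$, return $y$. Ties are broken in a fixed way. If neither clause applies, return 0.

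   Let $D$ be admissible. Among any three of its cases, one is the ruling $a$ of their triple. Every ruling within $D$ about the characterisation of $a$ equals $a$, so $\mathbb F$ infers $a$ from $D-a$. Hence at most two cases are surprising, and Lemma 2 applies. ∎

The hard casebases will be those in which information flows in only one direction.

**Definition 8.** A *ladder* is a coherent casebase, with a rulebook on its characterisations and a linear ranking of its cases, such that the ruling of every triple is its lowest case.

A ladder obeys its rulebook, and every subset of a ladder is a ladder. The outcomes of lower cases can be read off with the help of two higher ones, but not the other way round. We now glue two ladders so that each regards the upper part of the other as lying below its own.

**Definition 9.** Let $D=K\cup M$ and $D'=K\cup M'$ be ladders with a common lower part $K$. Their upper parts $M$ and $M'$ have $k\ge0$ cases each, and have disjoint characterisations. Let $t$ be a new characterisation and let $y\in\{0,1\}$. The *merger* is the rulebook on all these characterisations with the following rulings.

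| The triple contains | Its ruling is |
|---|---|
| a case of $K$ | its lowest case in $K$ |
| three cases of $M$, or three of $M'$ | its lowest case |
| two cases of one of $M,M'$ and one case $b$ of the other | $b$ |
| $t$ and two cases of $M$ | $(t,y)$ |
| $t$ and two cases of $M'$ | $(t,1-y)$ |
| $t$, one case of $M$ and one of $M'$ | $(t,y)$ |

The *tests* of the merger are the $2k+2$ statements

$$D\vdash b\quad\text{for } b\in M'+(t,y),\qquad\qquad D'\vdash b\quad\text{for } b\in M+(t,1-y).$$

By inspection of the table, $D\cup D'$ obeys the merger. Moreover, in each test the casebase together with $b$ is a ladder, in which $b$ lies just above $K$ and has exactly $k$ cases above it. We use the same names for a merger and for its image under an embedding.

**Lemma 10.** *If $\vdash$ is cautious on $\mathcal P^*$, then at least one test fails in every merger embedded in $\mathbb N$.*

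*Proof.* Suppose that all tests hold. Add the cases of $M'$ to $D$ one at a time. Every intermediate casebase is contained in $D\cup D'$, and hence admissible. By cautious monotonicity, the remaining cases of $M'$ and the case $(t,y)$ are still inferred after each step. Thus $D\cup D'\vdash(t,y)$. Adding $M$ to $D'$ in the same way gives $D\cup D'\vdash(t,1-y)$. This contradicts consistency. ∎

## 4 Cautious monotonicity prevents learning

Lemma 10 gives only one failure among $2k+2$ tests. To obtain a constant error, we arrange for the tests to fall into just four classes that the reasoner cannot tell apart.

**Theorem 11.** *Let $\vdash$ be cautious on $\mathcal P^*$ and let $n\ge1$. Then*

$$\mathrm{err}_n(\vdash,\mathcal P^*)\ge\frac14,$$

*and some admissible casebase with $n+1$ cases has at least $(n+1)/4$ surprising cases. The error bound also holds for seeded cautious relations whose seed takes countably many values.*

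Since $n$ is fixed first, the bound applies even to a relation designed for that sample size.

*Proof.* Fix $N\ge n+1$. The proof has three steps.

1. We find a finite set $H\subset\mathbb N$ on which surprise depends only on a word describing the ladder.
2. We show that, at every position of a word, at least one of the four possible letters is surprising.
3. We sample from a ladder described by a random word.

**Step 1.** Colour each set $V\subset\mathbb N$ of size $n+1$ as follows. List $V$ in increasing order, and record, for every labelling of $V$, which positions hold surprising cases. This uses finitely many colours.

By Lemma 7, there is a finite ordered rulebook $B$ containing a copy of every ordered rulebook with at most $\max(N,3n+1)$ points. Let $A_1,\dots,A_s$ list the ordered rulebooks with $n+1$ points, up to isomorphism. Put $C_0=B$, and let $C_i$ be given by Theorem 4 for $A_i$, $C_{i-1}$ and our number of colours.

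Take a copy of $C_s$ in $\mathbb N$, and pass successively to copies of $C_{s-1},\dots,C_0$. We obtain a copy $H$ of $B$ in which the colour of an $(n+1)$-element set depends only on the isomorphism type of its ordered rulebook.

A *word* is a sequence of letters $(y_i,s_i)\in\{0,1\}\times\{L,R\}$. It describes a ladder with ordered characterisations, as follows. The case of rank $i$, counted from the bottom, has outcome $y_i$. Its characterisation precedes those of all higher cases if $s_i=L$, and follows them all if $s_i=R$.

Subsets of this ladder are described by the corresponding subwords. A word determines both the ordered rulebook and the labelling. Therefore, two ladders in $H$ described by the same word of length $n+1$ have surprising cases at the same ranks. We call the letters at those ranks *surprising*.

**Step 2.** Fix a word $w$ of length $n$ and an integer $k$ with $0\le k\le n$. We claim that at least one of the four letters is surprising when inserted just below the top $k$ letters of $w$.

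Let $D=K\cup M$ be described by $w$, with $|M|=k$. Let $M'$ be a disjoint duplicate of $M$, and form the merger with $y=0$. Order its characterisations from left to right as

$$K_L,\quad t,\quad M,\quad M',\quad K_R.$$

Here $K_L$ and $K_R$ are the parts of $K$ with sides $L$ and $R$. Within each part, use the order prescribed by $w$. The merger has at most $2n+1$ points, so we may take it inside $H$.

The ladder of every test is described by $w$ with one letter inserted at the chosen position:

- for $D+b$ with $b\in M'$, the letter is the outcome of $b$ with side $R$;
- for $D'+b$ with $b\in M$, it is the outcome of $b$ with side $L$;
- for $D+(t,0)$ and $D'+(t,1)$, it is $(0,L)$ and $(1,L)$, respectively.

By Lemma 10 some test fails, and its letter is surprising. This proves the claim.

**Step 3.** By Step 2, each position of a uniformly random word of length $n+1$ is surprising with probability at least $1/4$. So some word has at least $(n+1)/4$ surprising letters, and the ladder it describes in $H$ is the required casebase.

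For the error bound, draw a uniformly random word of length $N$. Take a ladder in $H$ described by it, and let $\mu$ be uniform on that ladder. This distribution is admissible.

The ranks of $n+1$ draws from $\mu$ are independent of the word, and are distinct with probability at least $1-(n+1)^2/N$. Given any distinct ranks, the corresponding subword is uniformly random. Hence the last draw is surprising with probability at least $1/4$. Some choice of the word therefore gives error probability at least

$$\frac14\left(1-\frac{(n+1)^2}{N}\right).$$

Since $N$ is arbitrary, the bound follows.

Finally, suppose that the seed takes countably many values. Choose finitely many of them with total probability at least $1-\delta$, and in Step 1 record the colours for all of these together. Steps 2 and 3 then apply to each chosen seed, with the same random $\mu$. This gives error at least $(1-\delta)/4$ for every $\delta>0$. ∎

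**Example 12** (Example 1 continued). The courts could avoid their conflict by a convention: a court withholds judgement on any dispute whose docket number precedes those of its recent precedents. The two sides $L$ and $R$ defeat this convention, because about half of the disputes in a random ladder are of that kind. Step 1 shows that, on a suitable set of disputes, the order of docket numbers is all that any convention can use to tell the two courts apart.

The result does not depend on allowing partial concepts. The next corollary uses a known device, giving each hypothesis a private outcome (Daniely and Shalev-Shwartz 2014; Pabbaraju 2024).

**Corollary 13.** *There is a countable class of total functions on $\mathbb N$, with countably many outcomes, on which some classifier has error at most $2/(n+1)$, and every deterministic cautious relation has error at least $1/4$, for all $n\ge1$.*

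*Proof.* For each $E\in\mathcal P^*$, introduce a new outcome $*_E$. Let $h_E$ agree with $E$ on its characterisations and take the value $*_E$ elsewhere. The resulting problem contains $\mathcal P^*$, so Theorem 11 gives the lower bound.

For the upper bound, return $h_E$ if the casebase contains an outcome $*_E$, and use $\mathbb F$ otherwise. In the first situation at most one case is surprising, and in the second at most two. Apply Lemma 2. ∎

Infinitely many outcomes are necessary here. A learnable class of total functions with finitely many outcomes is learnt by every empirical risk minimiser (Ben-David et al. 1995). A minimiser that breaks ties by a fixed well-order is cautiously monotonic.

The contradiction in Lemma 10 arises at a point $t$ that, for $k\ge2$, cannot admissibly be added to the merged casebase. One might wish to exempt such points from the postulate. In the presence of cut, this does not help.

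**Theorem 14.** *Let $\vdash$ be deterministic and consistent. Suppose that it satisfies cautious monotonicity and cut whenever $D+a+b\in\mathcal P^*$. Then $\mathrm{err}_n(\vdash,\mathcal P^*)\ge1/4$ for all $n\ge1$.*

*Proof.* Only Step 2 changes. Suppose that none of the four letters is surprising. For each $y\in\{0,1\}$, take the ordered merger of Step 2 with one modification: a triple consisting of $t$ and two cases of $M'$ now has the lower of these two cases as its ruling.

The casebase $E=(D\cup D')+(t,y)$ obeys the modified rulebook. As before, $D$ infers every case of $M'+(t,y)$, and $D'$ infers every case of $M$. Adding cases one at a time shows that $D$, $D\cup D'$ and $D'$ infer the same members of $E$. Hence $D'\vdash(t,y)$.

But the ordered rulebook on $D'$ and $t$ does not depend on $y$. By Step 1, a single copy of it in $H$ satisfies both $D'\vdash(t,0)$ and $D'\vdash(t,1)$. This contradicts consistency. ∎

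## 5 Concise subsets and preferences

We now relate Theorem 11 to two familiar ways of obtaining cautious monotonicity.

**Concise subsets.** Given a classifier $\mathbb C$, Paulino-Passos and Toni (2020) call $E\subseteq D$ *concise* in $D$ if

$$E=\{a\in D: E-a\nvdash a\}.$$

When there is exactly one such subset $D^c$, their repaired classifier is $\mathbb C'(D,x)=\mathbb C(D^c,x)$. They prove existence and uniqueness for regular AA-CBR on coherent casebases, and $\mathbb C'$ is then cAA-CBR.

**Theorem 15.** *Suppose that, for $\mathbb C$, every casebase in $\mathcal P$ has a unique concise subset.*

1. *If $\mathbb C$ finds at most $s$ surprising cases in every admissible casebase, then so does $\mathbb C'$, and $|D^c|\le s$ for all $D\in\mathcal P$.*
2. *If $\mathcal P=\mathcal P^*$, then for every $n\ge2$ some admissible $D$ with $n$ cases has $|D^c|\ge n/4$.*

*Proof.* Let $a\in D\setminus D^c$. Then $\mathbb C$ infers $a$ from $D^c$, and $D^c$ is concise in $D-a$. By uniqueness, $\mathbb C'$ infers $a$ from $D-a$. Thus all cases that surprise $\mathbb C'$ lie in $D^c$.

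1. The casebase $D^c$ is admissible, and all its cases surprise $\mathbb C$. So $|D^c|\le s$.
2. Suppose that $D+a$ is admissible and $\mathbb C'$ infers $a\notin D$ from $D$. Then $D^c$ is concise in $D+a$, so the predictions of $\mathbb C'$ do not change. Hence $\mathbb C'$ is cautious on $\mathcal P^*$, and Theorem 11 applies. ∎

Thus a uniform bound on the number of surprising cases passes from AA-CBR to cAA-CBR. The restrictive assumption is the uniqueness of concise subsets.

**Preferences.** Call a classifier *preferential* if there is a linear order on some set of functions $X\to Y$ such that, on every admissible $D$, the classifier returns the least function agreeing with $D$. Such classifiers are cautious. The next result shows that Theorem 11 concerns a strictly more capable family. The preferential lower bound uses the idea behind the Loop rule of Kraus, Lehmann, and Magidor (1990).

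**Theorem 16.** *There is a problem on which some deterministic cautiously monotonic classifier has error at most $1/(n+1)$, while every preferential classifier has error at least $1/4$, for all $n\ge1$.*

*Proof.* Use rulings on pairs instead of triples. On $\mathbb N$, let the base-4 digit of $v$ in position $u$ specify the ruling of $u<v$. As in Lemma 7, every finite ordered rulebook on pairs has a copy in $\mathbb N$. The admissible casebases are the ladders, now meaning that the ruling of each pair is its lower case.

Given any casebase, let $U$ be the set of characterisations that have outcome 1 in it. Call $u\in U$ a *leader* if, for every other $v\in U$, the ruling of $\{u,v\}$ concerns $v$. There is at most one leader. If there is none, predict 0 everywhere. Otherwise, predict 1 exactly at $u$ and at those $x$ for which $\{u,x\}$ has ruling $(x,1)$.

Adding a prediction preserves the leader, or its absence. So this classifier is cautiously monotonic. It reproduces every ladder, and only the highest case with outcome 1 can be surprising. Lemma 2 gives the upper bound.

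For a preferential classifier, repeat the proof of Theorem 11 with a different Step 2. Take three duplicates $M_1,M_2,M_3$ of $M$, placed in this order between $t$ and $K_R$, and put $D_i=K\cup M_i$. Read indices modulo 3, and define the rulings as follows.

- A pair meeting $K$ has its lowest case in $K$ as its ruling.
- A pair within some $M_i$ has its lower case as its ruling.
- A pair from $M_i\times M_{i+1}$ has its case in $M_{i+1}$ as its ruling.
- A pair consisting of $t$ and a case of $M_i$ has ruling $(t,0)$ if $i=1$, and $(t,1)$ otherwise.

Suppose that none of the four letters is surprising. Then the function $f_i$ returned on $D_i$ agrees with $D_{i+1}$, so $f_{i+1}\le f_i$ in the preference order. Hence $f_1=f_2=f_3$. But $f_1(t)=0$ and $f_2(t)=1$, a contradiction. ∎

## 6 Cautious monotonicity with a random seed

An infinite seed can give every case its own random priority, which defeats Step 1 of Theorem 11. We show that this restores learnability, and we determine the remaining cost.

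### A lower bound

We replace Ramsey's theorem by a rulebook in which embeddings are evenly distributed.

**Lemma 17.** *For every $q$ and $\delta>0$ there is a finite $W\subset\mathbb N$ with the following property. Every rulebook $G$ with at most $q$ points embeds in $W$. Moreover, for every subset $G_0$ of $G$, the restriction to $G_0$ of a uniformly random embedding of $G$ is within total variation distance $\delta$ of a uniformly random embedding of $G_0$.*

*Proof.* Choose independent uniform rulings on a set of $s$ points. Fix $j<q$ distinct points, and prescribe the rulings of the $\binom j2$ triples that they form with one further point. The number of further points meeting the prescription is binomial, with parameters $s-j$ and $6^{-\binom j2}$.

For fixed $q$ there are $O(s^q)$ such counts. Given $0<\eta<1$, Hoeffding's inequality and a union bound show that, for large $s$, some choice of rulings puts all the counts within a factor $1\pm\eta$ of their means.

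Extend embeddings one point at a time. Every embedding of $G_0$ extends to $G$, and the numbers of extensions of any two of them differ by a factor of at most $((1+\eta)/(1-\eta))^q$. Take $\eta$ small enough, and let $W$ be a copy of this rulebook in $\mathbb N$. ∎

Let $\mathcal P^*_g$ be the problem on $g$ disjoint copies of $\mathbb N$ in which a casebase is admissible iff its part in each copy belongs to $\mathcal P^*$. Its VC dimension is at most $2g$.

**Theorem 18.** *For all $g,n\ge1$, every seeded relation that is cautious on $\mathcal P^*_g$ satisfies*

$$\mathrm{err}_n(\vdash,\mathcal P^*_g)\ge\frac{g\ln(2+n/g)}{2(n+g)}.$$

*Proof.* Fix $N\ge n+1$ and $\delta>0$, and take $W$ from Lemma 17 with $q=\max(N,2n+1)$. A *random ladder of height $r$* has $r$ independent uniform outcomes and is embedded uniformly at random in $W$.

First consider any seeded relation that is cautious on $\mathcal P^*$, and let $0\le k<r\le n+1$. Let $p_k$ be the probability that, in a random ladder of height $r$, the case with exactly $k$ cases above it is surprising.

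Form a merger with $|K|=r-1-k$ and $|M|=|M'|=k$. Choose $y$ and all outcomes independently and uniformly, and embed the merger uniformly in $W$. By Lemma 17, each test fails with probability at most $p_k+\delta$. By Lemma 10, some test always fails. Therefore

$$p_k\ge\frac1{2k+2}-\delta.$$

Now draw $r$ cases independently and uniformly from a random ladder of height $N$. Their ranks are distinct with probability at least $1-r^2/N$. Given distinct ranks, the cases are within distance $\delta$ of a random ladder of height $r$. The relative rank of the last draw is uniform. So the probability that the last draw is not inferred from the others is at least

$$\frac1r\sum_{k=0}^{r-1}\frac1{2k+2}-2\delta-\frac{r^2}N\;\ge\;\frac{\ln(1+r)}{2r}-2\delta-\frac{(n+1)^2}N.\tag{1}$$

For $\mathcal P^*_g$, place an independent random ladder of height $N$ in each copy, and let $\mu$ be uniform on their union. Condition on the copy containing each of the $n+1$ draws, and on all cases drawn outside the copy of the last draw. With those cases held fixed, the relation induces a seeded cautious relation on the remaining copy.

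Thus (1) applies, where $r$ is the number of draws in that copy. Here $r-1$ is binomial with mean $n/g$. The function $\ln(1+r)/r=\int_0^1(1+ru)^{-1}\,du$ is convex, so Jensen's inequality lets us replace $r$ by $1+n/g$. Some choice of $\mu$ attains the resulting average. Let $N\to\infty$ and $\delta\to0$. ∎

### A matching construction

Let $\mathcal P$ be any problem, and let $\mathbb L$ be a classifier with $\mathrm{err}_m(\mathbb L,\mathcal P)\le1/8$, where $m\ge1$. Fix enumerations of the cases and of the outcomes. They determine the meaning of "first" and break all ties.

The seed consists of the following independent variables:

- a uniform bit $\sigma(x)$ for every $x\in X$;
- an exponential variable $E_{j,i}(a)$ of mean 1 for every $j\ge0$, $1\le i\le m$ and case $a$.

The construction has two parts. The first is a form of boosting (Freund and Schapire 1997) that samples its training cases, as in da Cunha, Larsen, and Ritzert (2024). The second uses $\sigma$ to reserve, at every $x$, an outcome whose addition has no effect on the boosting.

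> **Algorithm 1.** Input: a casebase $S$. Initially no case is retained. For $j=0,1,2,\dots$:
>
> 1. Let $F_j$ be the plurality vote of $h_1,\dots,h_j$, with $F_0\equiv0$. Retain the first $m$ cases of $S$ that are not yet retained and that $F_j$ misclassifies. If there are fewer than $m$, retain them all and stop with output $F_j$.
> 2. Let $e_j(a)$ be the number of $h_1,\dots,h_j$ that misclassify $a$. For each $i\le m$, retain the case $a_i\in S$ minimising $E_{j,i}(a)/9^{e_j(a)}$. Put $h_{j+1}=\mathbb L(\{a_1,\dots,a_m\},\cdot)$.

Every completed round retains at least $m$ new cases, so the algorithm stops after training $\mathbb L$ at most $|S|/m$ times. Write $T(S)$ for the record of its successive choices, $R(S)$ for the retained set, and $F^S$ for its output. For a fixed seed, $T(S)$ determines $R(S)$ and $F^S$.

**Lemma 19.**

1. *If $a\in S\setminus R(S)$, then $F^S$ agrees with $a$, and $T(S-a)=T(S)$.*
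2. *For a fixed seed and $a\notin S$, whether $T(S+a)=T(S)$ depends only on $a$ and $T(S)$.*
3. *If $S\in\mathcal P$, $|S|\le n$ and $n\ge m$, then $\mathbb E|R(S)|\le m(5\ln(n/m)+9)$.*

*Proof.*

1. The stopping rule retains every remaining misclassified case. Deleting a case that is never chosen changes no choice.
2. The record is unchanged iff, at each recorded step, $a$ would neither displace nor join the recorded choices. The votes, weights and priorities needed to check this are determined by the record, the seed and $a$.
3. Assume $S\neq\emptyset$, and imagine that step 2 continues forever. Put $U_j=\sum_{a\in S}9^{e_j(a)}$. Given the earlier rounds, the cases $a_1,\dots,a_m$ are independent draws from the admissible distribution proportional to $9^{e_j(a)}$. So $h_{j+1}$ misclassifies at most $1/8$ of this weight in expectation. It follows that $\mathbb EU_{j+1}\le2\,\mathbb EU_j$, and hence $\mathbb EU_j\le n2^j$.

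   Let $J$ be the index at which the algorithm stops. If $J>j$, then $F_j$ misclassifies at least $m$ cases. Each of them has $e_j(a)\ge j/2$, so $U_j\ge m3^j$. Markov's inequality gives $\Pr[J>j]\le(n/m)(2/3)^j$. Therefore
   $$\mathbb EJ\le\lceil\log_{3/2}(n/m)\rceil+3\le\tfrac52\ln(n/m)+4.$$
   Finally, $|R(S)|\le2mJ+m$. ∎

Let $D^\circ=\{(x,y)\in D:y\ne\sigma(x)\}$. Define the seeded classifier $\mathbb C_\omega(D,x)$ as follows.

- If $x$ occurs in $D$, return the outcome of its first case.
- Otherwise, let $y=F^{D^\circ}(x)$. Return $y$ if $T(D^\circ+(x,y))=T(D^\circ)$, and return $\sigma(x)$ if not.

**Theorem 20.** *For every seed, $\mathbb C_\omega$ is cautiously monotonic on all casebases. For $n+1\ge m$, its error on $\mathcal P$ is at most*

$$\frac{m}{n+1}\left(10\ln\frac{n+1}{m}+18\right).$$

*Proof.* Let $a=(x,\mathbb C_\omega(D,x))$. If $x$ occurs in $D$, then $a\in D$ and there is nothing to prove. Otherwise, either the outcome of $a$ is $\sigma(x)$, or $a$ passed the test in the second clause. In both situations, $T((D+a)^\circ)=T(D^\circ)$.

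By Lemma 19(2), predictions at characterisations outside $D+a$ are unchanged. The first clause preserves the predictions at all other characterisations. This proves cautious monotonicity.

Now let $a=(x,y)\in D\in\mathcal P$, and put $S_a=(D-a)^\circ+a$. Suppose that $a\notin R(S_a)$. By Lemma 19(1), the vote obtained from $(D-a)^\circ$ gives $y$ at $x$, and the test in the second clause succeeds. So $a$ is not surprising.

The event $a\in R(S_a)$ does not involve $\sigma(x)$. With probability at least $1/2$ we have $\sigma(x)\ne y$, and then $S_a=D^\circ$. Hence

$$\Pr[a\text{ is surprising in }D]\le\Pr[a\in R(S_a)]\le2\Pr[a\in R(D^\circ)].$$

Summing over $a$, the expected number of surprising cases is at most $2\,\mathbb E|R(D^\circ)|$. Apply Lemma 19(3) conditionally on $\sigma$, and then Lemma 2. ∎

Together, these results determine the cost of the postulate.

**Corollary 21.** *Every learnable problem with countable $X$ and $Y$ is learnt by a seeded cautiously monotonic classifier. For $d\ge2$ and $n\ge8d$, the optimal error, in the worst case over such problems with two outcomes and VC dimension at most $d$, is as follows.*

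| Reasoners allowed | Error |
|---|---|
| all classifiers | at most $d/(n+1)$ |
| cautious, with an arbitrary seed | $\Theta\big(d\ln(n/d)/n\big)$ |
| cautious and deterministic, or with countably many seeds | at least $1/4$ |

*Proof.* A learnable problem has a classifier with error at most $1/8$ at some sample size, so Theorem 20 gives the first assertion. The first row is the one-inclusion bound. For the second row, use Theorem 20 with $m=8d$ and Theorem 18 with $g=\lfloor d/2\rfloor$. The last row is Theorem 11. ∎

## 7 Conclusion

We have shown that cautious monotonicity, with consistency as the only further requirement, can be incompatible with deterministic learning from cases. The repair that turns AA-CBR into cAA-CBR preserves uniform bounds on surprise, but no deterministic repair can preserve learnability for all classifiers. Over countable domains, an infinite random seed makes a general repair possible, at a logarithmic cost that cannot be reduced in the worst case.

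The distributions in Theorem 11 depend on the reasoner and on the sample size, as usual for distribution-free lower bounds. They are found inside very large sets of characterisations. We leave open how the deterministic sample complexity grows with the size of a finite domain, and whether the impossibility already occurs at VC dimension 1. Our positive result is for noise-free data over countable domains, and we leave its extension to noisy data and continuous domains for future work.
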